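\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\ADTC}{\textsf{ADTC}}
\newcommand{\Sweep}{\textsf{Sweep}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\bx}{\nat[\boldsymbol{m}]}
\newcommand{\upd}{\mathbin{\triangleright}}
\newcommand{\nd}[1]{\langle #1\rangle}

\begin{document}

\title{Algebraic Decision Tree Counting without Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Many questions about near-optimal decision trees ask for a semiring sum over all trees of depth at most $\Delta$ whose metrics satisfy a constraint. The main theorem of Arimura (2026) states that, for $n$ features and $d$ metrics with at most $m_*$ values each, this sum can be computed with $O^*(m_*^d\, n^{O(\Delta)})$ semiring operations while storing $O^*(m_*^d)$ semiring elements. Its proof builds a semiring of tensors under convolution. We give a short, self-contained proof in which two tensors are never multiplied. Following a technique known from tree knapsack problems, we pass a table through the leaves from left to right. Two elementary inductions establish correctness for arbitrary semirings and monoids. The factor $m_*^d$ in the running time is the cost of one scan of the table, whereas entry-by-entry convolution can cost its square.
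\end{abstract}

\section{Introduction}

A dataset often admits many decision trees that are about equally accurate but differ in size or fairness. To study them together, Arimura~\cite{arimura} introduced \textit{Algebraic Decision Tree Counting} (\ADTC), an analogue of algebraic model counting~\cite{amc}. Each tree has a weight in a semiring $R$ and a vector of $d$ metrics. The task is to sum the weights of the trees of depth at most $\Delta$ whose metrics satisfy a given formula. There are doubly exponentially many trees, yet the main theorem of that paper~\cite[Theorem~3]{arimura} solves the problem in
\[
 O^*(m_*^d\cdot n^{O(\Delta)}\cdot t_R)\text{ time}
 \quad\text{and}\quad
 O^*(m_*^d\cdot s_R)\text{ space}.
\]
Here $n$ is the number of features, $m_*$ bounds the number of values of a metric, and $t_R$ and $s_R$ are the time and space costs of arithmetic in $R$.

The proof in~\cite{arimura} first solves the problem without constraints. It then defines a truncated convolution on tables of semiring values, identifies the tables with truncated polynomials, deduces that they form a semiring, and reduces the constrained problem to the unconstrained one over this new semiring. The purpose of these steps is to combine the tables computed separately for the two branches of a split. We instead give the table computed for the first branch to the second branch \textit{as its input}, after which there is nothing to combine.

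This paper makes the following contributions.
\begin{itemize}
\item \textbf{A shorter proof}: In Sec.~\ref{sec:algo}, we prove the theorem from one lemma about a single tree and one about the sum over all trees. We need no convolution, polynomial quotient, lifted semiring, or reduction, and we invoke no outside result. Theorems~1 and~2 of~\cite{arimura} come out of the same argument.

\item \textbf{Linear dependence on the table size}: The proof sketch of~\cite[Theorem~2]{arimura} bounds the number of entries of a table by $O(m_*^d)$, but does not analyze the cost of a convolution. Evaluated entry by entry, a convolution can take $\Omega(m_*^{2d})$ multiplications (Sec.~\ref{sec:compare}). We prove the stated bound in its strict sense, with no further power of $m_*$ hidden in $O^*$.
\end{itemize}

\subsection{Related work}

\textbf{Dynamic programming for decision trees}.
Recursion over the root feature and the two resulting subsamples is standard for optimal trees~\cite{mehta,dl8}. Methods for several objectives merge the solutions of the two branches in pairs~\cite{nonlinear,streed}, and methods for Rashomon sets store the near-optimal trees in a shared representation~\cite{treefarms,arborenum}. We use the same recursion over subsamples, and the same count of recursive calls as~\cite{arimura}.

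\textbf{Constraints in semiring computations}.
Emoto, Fischer, and Hu~\cite{gta} handle a constraint by lifting the semiring to tables indexed by a monoid, and the proof in~\cite{arimura} follows this pattern. Little, He, and Kayas~\cite[Sec.~2.3]{little} point out that the lifted product takes linear time when one factor has a single nonzero entry. Our leaf update is this operation.

\textbf{Avoiding convolution}.
The closest earlier work in technique is the recursive dynamic programming of Kumabe, Maehara, and Sin'ya~\cite[Sec.~3.1]{kumabe} for knapsack problems on a given tree, which extends methods of Johnson and Niemi~\cite{johnson} and Cho and Shaw~\cite{cho}. They avoid $(\max,+)$-convolution by using the array returned for one child as the initial array for the next. We take this idea from them. It is also related to Valiant's conversion of formulas into branching programs~\cite{valiant}, where a product becomes a composition in series. What we add is its application to \ADTC, together with the leaf deletion argument of Lemma~\ref{lem:one}, which shows that the table is large enough for every choice of monoid.

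\section{Preliminaries}

\subsection{Basic definitions}

A \textit{monoid} is a set with an associative operation and an identity. In a \textit{semiring} $(R,+,\cdot,0,1)$, addition forms a commutative monoid, multiplication forms a monoid and distributes over addition on both sides, and $0\cdot r=r\cdot 0=0$ for all $r$. Multiplication need not be commutative.

For $\boldsymbol m=(m_1,\dots,m_d)$, let $\bx$ be a product of $d$ intervals of natural numbers, the $i$-th of which has $m_i$ elements.\footnote{This agrees with the index set of the tensors in~\cite{arimura}. A range written as $[0..m]$ counts as $m+1$ values.} With $m_*=\max_i m_i$, we have $|\bx|\le m_*^d$.

\subsection{Decision trees and their metrics}

Fix a labeled sample $S$, a finite nonempty set $L$ of labels, and a set $F$ of $n\ge2$ Boolean features. For $U\subseteq S$, $f\in F$, and $b\in\{0,1\}$, put $U_{f=b}=\{x\in U\mid f(x)=b\}$. The sets $\M_h$ of \textit{decision trees} of depth at most $h$ are given by
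\begin{equation}\label{eq:trees}
 \M_0=L,\qquad
 \M_h=L\uplus\{\nd{f,t_1,t_0}\mid f\in F,\ t_1,t_0\in\M_{h-1}\}.
\end{equation}
A node $\nd{f,t_1,t_0}$ that receives the data $U$ sends $U_{f=1}$ to its left child $t_1$ and $U_{f=0}$ to its right child $t_0$.

A \textit{structure} is a pair $(t,U)$ with $t\in\M_\Delta$ and $U\subseteq S$. Every structure has a \textit{weight} $\alpha(t,U)\in R$ and a vector of \textit{metrics} $\sigma(t,U)\in\bx$. Typical metrics are the number of leaves and the number of errors on $U$.

\subsection{The problem: algebraic decision tree counting}

\begin{definition}[\ADTC~\cite{arimura}]\rm
A \textit{query} is a tuple $Q=(\Delta,\alpha,\sigma,\phi)$, where $\phi$ is a predicate on $\bx$. Given $Q$ and $S$, the problem \ADTC\ asks for
\[
 \sum_{t\in\M_\Delta:\ \phi(\sigma(t,S))}\alpha(t,S).
\]
The \textit{model behavior tensor} of $Q$ and $S$ assigns to each $k\in\bx$ the sum of $\alpha(t,S)$ over all $t\in\M_\Delta$ with $\sigma(t,S)=k$.
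\end{definition}

In~\cite{arimura}, $\phi$ is a Boolean combination of inequalities between rational expressions. We only need to be able to evaluate it.

\section{Efficient Algorithm}\label{sec:algo}

After recalling the assumptions (Sec.~\ref{sec:assume}), we pass a table through one tree (Sec.~\ref{sec:one}) and then through all trees at once (Sec.~\ref{sec:all}). The theorem follows in Sec.~\ref{sec:together}.

\subsection{Assumptions on queries}\label{sec:assume}

As in~\cite[Sec.~3.1]{arimura}, weights and metrics are \textit{decomposable}. That is, $\bx$ is contained in a monoid with operation $\circ$ and identity $e$, and every structure $(t,U)$ with $t=\nd{f,t_1,t_0}$ satisfies
\begin{equation}\label{eq:decomp}
\begin{aligned}
 \alpha(t,U)&=\alpha(t_1,U_{f=1})\cdot\alpha(t_0,U_{f=0}),\\
 \sigma(t,U)&=\sigma(t_1,U_{f=1})\circ\sigma(t_0,U_{f=0}).
\end{aligned}
\end{equation}
The monoid is arbitrary, and $\bx$ need not be closed under $\circ$.

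An operation in $R$ takes time at most $t_R$ and space at most $s_R$. The notation $O^*$ hides a polynomial in $n$, $|S|$, $|L|$, $\Delta$, $d$, $\log m_*$, and the length of $\phi$. As usual, features, leaf metrics, $\circ$, and $\phi$ can be evaluated in $O^*(1)$ time, and leaf weights in $O^*(t_R)$ time and $O^*(s_R)$ space.

\subsection{Passing a table through one tree}\label{sec:one}

Let $K=\bx\cup\{e\}$. A \textit{table} is an array $A\colon K\to R$, and tables are added entrywise. We write $[k\mapsto r]$ for the table with $r$ in cell $k$ and $0$ elsewhere, and we put $E=[e\mapsto1]$.

\begin{definition}[Update]\rm
For a leaf $\ell\in L$ and $U\subseteq S$, the table $A\upd(\ell,U)$ is built from the zero table by one scan of $A$: for each $k\in K$, add $A(k)\cdot\alpha(\ell,U)$ to cell $k\circ\sigma(\ell,U)$, provided that this cell is in $K$. A larger tree updates a table through its leaves, from left to right:
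\begin{equation}\label{eq:update}
 A\upd(\nd{f,t_1,t_0},U)=\bigl(A\upd(t_1,U_{f=1})\bigr)\upd(t_0,U_{f=0}).
\end{equation}
\end{definition}

\begin{lemma}[One tree]\label{lem:one}
Every structure $(t,U)$ satisfies
\[
 E\upd(t,U)=[\sigma(t,U)\mapsto\alpha(t,U)].
\]
\end{lemma}

\begin{proof}
We use induction on the number of leaves. For a single leaf, the claim is the definition. Otherwise, let $\ell$ be the rightmost leaf of $t$, and let $V\subseteq U$ be the data it receives. Replace its parent $\nd{f,s,\ell}$ by $s$ to obtain $t'\in\M_\Delta$, and put $U'=U\setminus V$. We have removed exactly the data that the deleted test kept away from $s$, so each remaining leaf receives the same data in $(t',U')$ as in $(t,U)$.

By \eqref{eq:decomp} and \eqref{eq:update}, the metrics, weight, and update of a structure are those of its leaves, composed from left to right. Hence
\begin{gather*}
 \sigma(t,U)=\sigma(t',U')\circ\sigma(\ell,V),\qquad
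 \alpha(t,U)=\alpha(t',U')\cdot\alpha(\ell,V),\\
 E\upd(t,U)=\bigl(E\upd(t',U')\bigr)\upd(\ell,V).
\end{gather*}
By induction, $E\upd(t',U')=[\sigma(t',U')\mapsto\alpha(t',U')]$. Since $\sigma(t,U)\in K$, the update by $(\ell,V)$ turns this table into $[\sigma(t,U)\mapsto\alpha(t,U)]$.
\qed
\end{proof}

\subsection{Passing a table through all trees}\label{sec:all}

Algorithm~\ref{algo:sweep} follows \eqref{eq:update}, trying every label and every feature at each node.

\begin{algorithm}[ht]
\caption{The procedure $\Sweep(h,U,A)$, for a depth bound $h\le\Delta$, a subsample $U\subseteq S$, and a table $A$.}\label{algo:sweep}
$B\gets\sum_{\ell\in L}A\upd(\ell,U)$\;
\If{$h>0$}{
  \For{each $f\in F$}{
    $C\gets\Sweep(h-1,U_{f=1},A)$\;
    $B\gets B+\Sweep(h-1,U_{f=0},C)$\;
  }
}
\Return $B$\;
\end{algorithm}

\begin{lemma}[All trees]\label{lem:all}
For all $h\le\Delta$, all $U\subseteq S$, and all tables $A$,
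\[
 \Sweep(h,U,A)=\sum_{t\in\M_h}A\upd(t,U).
\]
\end{lemma}

\begin{proof}
Leaf updates preserve sums of tables, by distributivity in $R$. So do their compositions, and hence all updates. Now use induction on $h$. Line~1 contributes the terms with $t\in L$, which settles $h=0$. For $h>0$, the induction hypothesis and \eqref{eq:update} show that the iteration for $f$ contributes
\[
 \sum_{t_0}\Bigl(\sum_{t_1}A\upd(t_1,U_{f=1})\Bigr)\upd(t_0,U_{f=0})
 =\sum_{t_1,t_0}A\upd(\nd{f,t_1,t_0},U),
\]
where $t_1$ and $t_0$ range over $\M_{h-1}$. By \eqref{eq:trees}, each tree of $\M_h$ occurs exactly once.
\qed
\end{proof}

\subsection{Putting it together}\label{sec:together}

\begin{theorem}[{Complexity of \ADTC; \cite[Theorem~3]{arimura}}]\label{thm:main}
Let $R$ be any semiring, and let $Q$ be a query satisfying the assumptions of Sec.~\ref{sec:assume}. The answer to \ADTC\ and the model behavior tensor can be computed in $O^*(m_*^d\cdot n^{O(\Delta)}\cdot t_R)$ time and $O^*(m_*^d\cdot s_R)$ space.
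\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:all} and~\ref{lem:one},
\[
 \Sweep(\Delta,S,E)=\sum_{t\in\M_\Delta}[\sigma(t,S)\mapsto\alpha(t,S)].
\]
On $\bx$, this table is the model behavior tensor. One further scan adds up the cells that satisfy $\phi$, which answers the query.

Each call makes at most $2n$ recursive calls, so there are at most $\sum_{i=0}^{\Delta}(2n)^i\le2(2n)^\Delta\le2n^{2\Delta}$ calls. Apart from recursion, a call splits its sample at most $n$ times and makes $O(|L|+n)$ scans of tables with $|K|\le m_*^d+1$ cells. This takes $O^*(m_*^d\,t_R)$ time. At most $\Delta+1$ calls are active at once, and each holds a constant number of tables and subsamples. Both bounds follow.
\qed
\end{proof}

The statement about the tensor is~\cite[Theorem~2]{arimura}. For a query without metrics, tables have a single cell, and we obtain~\cite[Theorem~1]{arimura}.

\section{Extensions}

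The proof also covers the variants of the problem that occur in~\cite{arimura}.

\subsection{Restricted hypothesis spaces}

The problem in~\cite{arimura} is defined over all trees of depth at most $\Delta$, while its pseudocode never tests a feature twice on one path. To sum over only such trees, make $F$ an argument of \Sweep\ and pass $F\setminus\{f\}$ to both recursive calls. To require at least \texttt{minsup} data in every leaf, let line~1 set $B$ to the zero table when $|U|<\texttt{minsup}$. In each case the allowed trees satisfy \eqref{eq:trees} with the corresponding change, so the proof of Lemma~\ref{lem:all} gives the sum over them. Lemma~\ref{lem:one} concerns individual trees and applies as it stands.

\subsection{Truncated tables}

Suppose that $\circ$ is addition on $\nat^d$ and that only trees with $\sigma_i\le b_i$ for all $i$ are of interest. Then we can use the smaller index set $K=\prod_i[0..b_i]$. Read $[k\mapsto r]$ as the zero table when $k\notin K$. Adding a nonnegative vector cannot bring an index back into $K$, so the induction in Lemma~\ref{lem:one} remains valid. Thus \Sweep\ computes the part of the tensor indexed by $K$, with $\prod_i(b_i+1)$ in place of $m_*^d$ in both bounds.

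\section{Comparison with Convolution}\label{sec:compare}

If $O^*$ may absorb further powers of $m_*^d$, then entry-by-entry convolution also meets the time bound of Theorem~\ref{thm:main}. Otherwise it does not, even when zero entries are skipped, as the following example shows.

Let $S=\{0,1\}^\Delta$ with the $n=\Delta$ coordinates as features. Let $L=\{0,1\}$, let $R$ be the Boolean semiring, and let $\alpha=1$. Write $t(x)$ for the label that $t$ predicts on $x$, and $\nu(x)$ for the integer with binary digits $x_2\cdots x_\Delta$. Consider the single additive metric
\[
 \sigma(t,U)=\sum_{x\in U}t(x)\,2^{\nu(x)}.
\]
With $q=2^{2^{\Delta-1}}$, its range is $[0..2q-2]$, so $m_*=2q-1$. After a split on $x_1$, trees of depth $\Delta-1$ realize every labeling of either half of $S$. The tables of the two halves therefore have $q$ nonzero entries each, and convolving them entry by entry takes $q^2$ multiplications. On the other hand, $n^{O(\Delta)}$ and the factors hidden by $O^*$ are $2^{O(\Delta\log\Delta)}=q^{o(1)}$, so \Sweep\ runs in time $q^{1+o(1)}$.

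Fast convolution would help in this example, but it depends on the semiring and the monoid. Already for $(\min,+)$-convolution, it is conjectured that no truly subquadratic algorithm exists~\cite{cygan}.

\section{Conclusion}

We proved the complexity bound for \ADTC\ by passing a table through the leaves. Deleting the last leaf shows that each tree places its weight in the correct cell, and distributivity lets one recursion process all trees together. Our comparison concerns worst-case bounds only. Since the result of a call depends on its input table, it cannot be cached by subsample and depth alone. How the method compares in practice with implementations that use such caching remains to be tested.

\begin{thebibliography}{99}

\bibitem{arimura}
Arimura, H.: Algebraic model counting for global analysis of optimal decision trees. arXiv:2607.02069 (2026)

\bibitem{cho}
Cho, G., Shaw, D.X.: A depth-first dynamic programming algorithm for the tree knapsack problem. INFORMS J. Comput. \textbf{9}(4), 431--438 (1997)

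\bibitem{cygan}
Cygan, M., Mucha, M., W\k{e}grzycki, K., W{\l}odarczyk, M.: On problems equivalent to $(\min,+)$-convolution. arXiv:1702.07669 (2017)

\bibitem{nonlinear}
Demirovi\'c, E., Stuckey, P.J.: Optimal decision trees for nonlinear metrics. In: AAAI (2021). arXiv:2009.06921

\bibitem{gta}
Emoto, K., Fischer, S., Hu, Z.: Generate, test, and aggregate: A calculation-based framework for systematic parallel programming with MapReduce. In: ESOP, pp. 254--273 (2012)

\bibitem{arborenum}
Heile, Z., McTavish, H., Seltzer, M., Rudin, C.: ArborEnum: Rashomon sets for decision trees with continuous features via exact, approximate, and anytime algorithms. arXiv:2608.04310 (2026)

\bibitem{johnson}
Johnson, D.S., Niemi, K.A.: On knapsacks, partitions, and a new dynamic programming technique for trees. Math. Oper. Res. \textbf{8}(1), 1--14 (1983)

\bibitem{amc}
Kimmig, A., Van den Broeck, G., De Raedt, L.: Algebraic model counting. J. Appl. Log. \textbf{22}, 46--62 (2017)

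\bibitem{kumabe}
Kumabe, S., Maehara, T., Sin'ya, R.: Linear pseudo-polynomial factor algorithm for automaton constrained tree knapsack problem. arXiv:1807.04942 (2018)

\bibitem{streed}
van der Linden, J.G.M., de Weerdt, M.M., Demirovi\'c, E.: Necessary and sufficient conditions for optimal decision trees using dynamic programming. In: NeurIPS (2023). arXiv:2305.19706

\bibitem{little}
Little, M.A., He, X., Kayas, U.: Dynamic programming by polymorphic semiring algebraic shortcut fusion. arXiv:2107.01752 (2021)

\bibitem{mehta}
Mehta, D., Raghavan, V.: Decision tree approximations of Boolean functions. Theor. Comput. Sci. \textbf{270}, 609--623 (2002)

\bibitem{dl8}
Nijssen, S., Fromont, E.: Optimal constraint-based decision tree induction from itemset lattices. Data Min. Knowl. Discov. \textbf{21}(1), 9--51 (2010)

\bibitem{valiant}
Valiant, L.G.: Completeness classes in algebra. In: STOC, pp. 249--261 (1979)

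\bibitem{treefarms}
Xin, R., Zhong, C., Chen, Z., Takagi, T., Seltzer, M., Rudin, C.: Exploring the whole Rashomon set of sparse decision trees. In: NeurIPS (2022)

\end{thebibliography}

\end{document}
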